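# Independent Component Analysis in the presence of Unknown Light-Tailed Noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study estimation of the mixing matrix in independent component analysis when the joint distribution of the additive noise is unknown. The noise may be non-Gaussian and dependent across all sensors. We assume that it has all exponential moments and is *source-free*: its characteristic function vanishes identically on no complex hyperplane with real normal. Among classes of noise with all exponential moments and natural closure properties, this is the largest in which the model is identifiable.

Our main result is an estimator which attains the rate $T^{-1/2+o(1)}$ from $T$ observations for every such noise, with two or more sensors and any known number of sources. The sources must satisfy an approximation condition. It holds for all bounded non-constant distributions and for the Laplace, logistic, Student and Cauchy distributions, among others. The $o(1)$ cannot be removed: for Laplace sources there is no estimating function, and no estimator is $\sqrt T$-consistent at every point of the model. For Poisson sources, which violate the condition, no estimator has a polynomial rate at every point.

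## 1 Introduction

Independent component analysis (ICA) seeks the matrix $A$ in a mixture $x=As$ of independent signals whose distributions are unknown. For non-Gaussian sources, the columns of $A$ are determined up to order and scale (Kagan et al., 1973; Comon, 1994; Eriksson and Koivunen, 2004). Amari and Cardoso (1997) described the algorithms for this model by means of estimating functions.

Recorded signals usually contain a further term,

$$x=As+\xi .$$

Kawanabe and Murata (2000) took $\xi$ to be Gaussian and constructed estimating functions which cancel its effect exactly. They closed by asking for weaker assumptions on the noise, and noted that their algorithm remains consistent if the noise has Gaussian moments up to order four.

Much of the later theory keeps the Gaussian assumption and allows an arbitrary covariance (Belkin et al., 2013; Kumar et al., 2024; Forré, 2026). Bonhomme and Robin (2009) allow non-Gaussian noise if enough of its components are independent. Without such structure the nuisance parameter is a distribution on $\mathbb R^n$, just like the distribution of the data, and it alters the cumulants of every order.

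The closest earlier work is that of Gassiat, Le Corff and Lehéricy (2022). They separate a vector with tails lighter than Gaussian from an added vector consisting of two independent blocks of coordinates. Their hypothesis H2 excludes zeros of the characteristic function along the coordinate blocks, and our source-free condition is its analogue for all directions. In their problem the blocks are known, and their application to ICA requires noise with independent blocks. In our problem the directions of independence are what must be estimated.

In this paper we show that an unknown source-free noise costs almost nothing in the rate of convergence. The results are as follows.

1. Under source-free noise, $A$ is identifiable if no source has an entire log characteristic function. Under a slightly stronger tail condition on the noise, non-Gaussianity of the sources is enough (Theorem 1). No larger class of noise with all exponential moments, closed under rotations, sums and passage to summands, is identifiable (Theorem 2).
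2. Suppose that the noise is source-free, the number of sources is known, and the sources are *detectable* (Definition 2). Then one estimator attains $T^{-1/2+o(1)}$ (Theorem 3). This is the main result. For sources with power tails, a variant works for every noise with one exponential moment (Theorem 4).
3. Under source-free noise, the $o(1)$ can be removed if the sources have all exponential moments and their characteristic functions have complex zeros (Theorem 5). It cannot be removed for Laplace sources, and Poisson sources admit no polynomial rate (Theorem 6).

Section 2 introduces the conditions on the noise and the sources. Identifiability is treated in section 3 and the main theorem in section 4. Section 5 deals with estimating functions and lower bounds. Remaining questions are collected in the last section.

## 2 Mathematical Preliminaries

### 2.1 The Semiparametric Model

We observe independent copies $x(1),\dots,x(T)$ of

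$$x=As+\xi\in\mathbb R^n,\qquad n\ge2. \tag{2.1}$$

The columns $a_1,\dots,a_m$ of $A$ are unit vectors, no two of them parallel, and $m>n$ is allowed. The variables $s_1,\dots,s_m,\xi$ are independent with unknown laws $\kappa_1,\dots,\kappa_m,\nu$. If $\psi_j$ and $\Phi$ are their characteristic functions, that of $x$ is

$$\Psi(t)=\Phi(t)\prod_{j=1}^m\psi_j(a_j\cdot t). \tag{2.2}$$

We put $c_j=\log\psi_j$. Logarithms of characteristic functions are taken on a real ball around the origin, and they are continuous and vanish at $0$. The empirical characteristic function is $\widehat\Psi$. The product $z\cdot w$ is bilinear on $\mathbb C^n$. Primes never denote derivatives, and constant random variables count as Gaussian.

For real unit vectors let $\Pi_a=I-aa^{\mathrm T}$ and $\rho(a,b)=|\Pi_ba|$. We measure errors by

$$\operatorname{dist}(A,A')=\min_\pi\max_j\rho(a_j,a'_{\pi(j)}),$$

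where $\pi$ runs over permutations.

We use the classical device of eliminating directions by differentiation (Kagan et al., 1973). Let $b_1,\dots,b_d$ be unit vectors not parallel to $a$, and put

$$v_l=\Pi_{b_l}a/\rho(a,b_l),\qquad \mathcal D=\prod_{l=1}^d\partial_{v_l},\qquad \delta=\prod_{l=1}^d\rho(a,b_l).$$

For continuous $u$ we then have, in the sense of distributions,

$$\mathcal D[u(b_l\cdot t)]=0,\qquad \mathcal D[u(a\cdot t)]=\delta\,u^{(d)}(a\cdot t). \tag{2.3}$$

Let $\mathcal E_K(f;r)$ be the error of best uniform approximation of $f$ on $[-r,r]$ by polynomials of degree at most $K$. We need the following classical facts (Lukacs, 1970; Levin, 1996; DeVore and Lorentz, 1993; Ransford, 1995).

**(F1)** If a characteristic function agrees near $0$ with an entire function, they agree everywhere and the law has all exponential moments. If it equals $e^P$ near $0$ with $P$ a polynomial, the law is Gaussian (Marcinkiewicz).

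**(F2)** An entire quotient of entire functions of order at most $p$ has order at most $p$. If it has no zeros, it is the exponential of a polynomial of degree at most $p$.

**(F3)** A polynomial of degree at most $K$ satisfies $|P(\lambda)|\le e^{K|\lambda|/r}\max_{[-r,r]}|P|$ on $\mathbb C$. If $f$ is holomorphic and bounded by $M$ within distance $b\le r$ of $[-r,r]$, then $\mathcal E_K(f;r)\le CMb^{-1}e^{-bK/C}$ with $C=C(r)$ (Bernstein).

**(F4)** Let $I$ be a segment and $F$ a compact set in an open disc $U$. There are $\theta\in(0,1)$ and a compact $F_1\subset U$ such that $\sup_F|g|\le\sup_I|g|^\theta\sup_{F_1}|g|^{1-\theta}$ for all $g$ holomorphic in $U$ (two constants theorem).

### 2.2 Source-Free Noise

A law $\nu$ is *light-tailed* if $\int e^{k|\xi|}d\nu<\infty$ for all $k$. Then $\Phi$ is entire. The law is *of finite order* if $\int\exp(|\xi|^{1+\alpha})d\nu<\infty$ for some $\alpha>0$. Then $\Phi$ has finite order. By a *hyperplane* we always mean a set $\{z\in\mathbb C^n: a\cdot z=\zeta\}$ with $a$ a real unit vector and $\zeta\in\mathbb C$.

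**Definition 1** A light-tailed law is *source-free* if its characteristic function vanishes identically on no hyperplane. We write $\mathcal N$ for the class of these laws.

For light-tailed $\nu$ put

$$\sigma_k(\nu)=\min_{|a|=1,\ |\zeta|\le k}\ \max_{v\in\mathbb R^n,\ |v|\le1}|\Phi(\zeta a+\Pi_av)|. \tag{2.4}$$

By compactness and the identity theorem, $\nu\in\mathcal N$ if and only if $\sigma_k(\nu)>0$ for all $k$. Each $\sigma_k$ is continuous under locally uniform convergence of $\Phi$.

**Lemma 1** The class $\mathcal N$ is invariant under invertible affine maps, and $\nu_1*\nu_2\in\mathcal N$ if and only if $\nu_1,\nu_2\in\mathcal N$. It contains

1. all Gaussian laws and all light-tailed spherically symmetric laws;
2. all laws whose support is a compact strictly convex body;
3. all laws which, outside a bounded set, equal a positive multiple of a nondegenerate Gaussian law.

**Proof** Real invertible linear maps preserve hyperplanes. Convolution factors of a light-tailed law are light-tailed by Fubini's theorem. A product of entire functions vanishes on a hyperplane only if one factor does. This proves the first sentence.

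A Gaussian $\Phi$ has no zeros. A spherical one has the form $G(z\cdot z)$ with $G$ entire. Hence it equals $1$ at $z=\zeta(a+iv)$, where $v$ is a real unit vector orthogonal to $a$.

In general, $\Phi$ vanishes on $a\cdot z=\zeta$ exactly when the measure $e^{i\zeta a\cdot\xi}\nu(d\xi)$ projects to zero on $a^\perp$. In case 2, take a thin cap of the support cut off by a half-space with normal $v\perp a$. The cap has positive mass and $e^{i\zeta a\cdot\xi}$ is nearly constant on it, so the projection is not zero. In case 3, the projection has a density far from the origin, and this density is a nonzero Gaussian integral. □

By case 3, $\mathcal N$ is dense in total variation among all laws. Any bounded noise becomes source-free when it is mixed with a nondegenerate Gaussian law in any positive proportion.

### 2.3 Detectable Sources

Let $s$ be a source, with $c=\log\psi$. If $c$ extends to an entire function, as for Gaussian and Poisson sources, then $\mathcal E_K(c;r)^{1/K}\to0$. We ask that this should not happen along any subsequence.

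**Definition 2** A source is *detectable* if $\mathrm E|s|^\alpha<\infty$ for some $\alpha>0$ and, for all sufficiently small $r>0$,

$$\liminf_{K\to\infty}\mathcal E_K(c;r)^{1/K}>0. \tag{2.5}$$

**Lemma 2** A source is detectable in each of the following cases.

1. The function $c$ is analytic at $0$ and its analytic continuation is multivalued.
2. Some moment of positive order is finite, and $\mathrm P(|s|>y)\ge\exp(-C_0\sqrt y)$ for some $C_0$ and all large $y$.

Case 1 covers the gamma laws and every $\psi$ which is meromorphic in $\mathbb C$ with a zero or a pole, such as the Laplace and logistic laws. By (F1) and (F2) it covers every non-Gaussian law of finite order. Case 2 covers the Student, Pareto, log-normal and non-Gaussian stable laws.

**Proof** Take $r$ so small that $|c|\le1$ on $[-r,r]$. Let $P_K$ be a best approximation of $c$ there, so that $|P_K|\le2$. Suppose that $\mathcal E_K(c;r)^{1/K}\to0$ along a subsequence.

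In case 1 we use Ostrowski's overconvergence argument. Continue $c$ along a chain of discs starting at $0$. By (F3), $|c-P_K|^{1/K}$ is bounded on compact subsets of each disc. Applying (F4) disc after disc shows that it tends to zero there along the subsequence. Thus every branch of $c$ equals $\lim P_K$, which is a contradiction.

In case 2, (F3) shows that $e^{P_K}$ is bounded on $|\lambda|\le1/K$, uniformly in $K$. Let $K\ge1/r$ and $J\ge1$. On $|\lambda|\le1/(2K)$, the function $e^{P_K}$ is within $C4^{-J}$ of its Taylor polynomial of degree $2J-1$. Now

$$\mathrm E\sin^{2J}(hs)=4^{-J}\sum_{l=-J}^J(-1)^l\binom{2J}{J+l}\psi(2lh).$$

This difference operator annihilates polynomials of degree less than $2J$, and its coefficients have absolute sum $1$. So the expectation is at most $C\{\mathcal E_K(c;r)+4^{-J}\}$ for $0\le h\le1/(4JK)$. If $|s|\ge4\pi JK$, the average of $\sin^{2J}(hs)$ over these $h$ is at least $1/(4J+2)$. Therefore

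$$\mathrm P(|s|\ge4\pi JK)\le CJ\{\mathcal E_K(c;r)+4^{-J}\}. \tag{2.6}$$

This inequality holds for every source. Take $J=LK$ with a fixed integer $L>4\pi C_0^2$. Along the subsequence the right side is eventually at most $CLKe^{-LK}$. The left side is at least $\exp(-C_0\sqrt{4\pi L}\,K)$, which is a contradiction. □

## 3 Identifiability of the Noisy ICA Model

**Theorem 1** Let $As+\xi$ and $A's'+\xi'$ be two models (2.1) with the same distribution and with $\nu,\nu'\in\mathcal N$. Then $m=m'$ and $\operatorname{dist}(A,A')=0$ under either of the following conditions.

1. None of the $c_j$, $c'_j$ extends to an entire function.
2. All sources are non-Gaussian, and $\nu,\nu'$ are of finite order.

In case 2, the log characteristic functions of matched sources differ by a polynomial near $0$.

**Proof** Change signs so that parallel columns of $A$ and $A'$ are equal, and let $b_1,\dots,b_q$ be the distinct columns. Near $0$,

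$$L:=\log\Phi'-\log\Phi=\sum_{l=1}^qu_l(b_l\cdot t).$$

Here $u_l$ has the form $c_j-c'_{j'}$, with a term omitted if $b_l$ is missing from one matrix.

Let $a=b_l$. Eliminate the other directions by (2.3), and differentiate once more along $a$. This gives

$$\delta\,u_l^{(q)}(a\cdot t)=N(t)/D(t),\qquad D=(\Phi\Phi')^q,$$

with $\delta\ne0$ and $N$ entire. Hence $N(z+w)D(z)=N(z)D(z+w)$ whenever $a\cdot w=0$, first for small real arguments and then for all complex ones.

For each $\lambda_0\in\mathbb C$ there is such a $w$ with $D(\lambda_0a+w)\ne0$, because both noises are source-free. The function $(N/D)(\lambda a+w)$ is holomorphic near $\lambda_0$ and does not depend on the choice of $w$. These local functions form an entire function, so $u_l$ extends to an entire function. In case 1 it follows that $b_l$ occurs in both matrices.

In case 2, $L$ is entire and $\Phi'=\Phi e^L$. Apply (F2) on each complex line through $0$. The degree bound is the same on all lines, so $L$ is a polynomial. Then every $u_l$ is a polynomial, and (F1) shows that $b_l$ occurs in both matrices. □

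**Remark** The condition in case 1 is necessary. If $c$ is entire, the law of $as$ lies in $\mathcal N$ for every $a$. For an independent copy $s'$ of $s$, either term of $as+a's'$ can then be regarded as the noise.

A zero hyperplane need not come from an independent summand of the noise. However, it always yields one after a suitable spherical noise has been added.

**Theorem 2** Let $\xi$ be light-tailed and not source-free. Then there is a light-tailed spherically symmetric $\eta$ such that

$$\xi+\eta\overset{d}{=}as+\xi', \tag{3.1}$$

with independent summands on each side, a unit vector $a$, a detectable source $s$ and a light-tailed $\xi'$.

Consequently, let $\mathcal C$ be a class of light-tailed laws which contains the light-tailed spherical laws and is closed under rotations, convolution and passage to convolution factors. If the direction of a single detectable source is identifiable under noise in $\mathcal C$, then $\mathcal C\subset\mathcal N$.

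**Proof** After adding a standard Gaussian vector, we may assume that $\xi$ has a smooth density $p$ which, with all its derivatives, is $O(e^{-k|y|})$ for every $k$. Call such functions rapid. The Laplace transform $M(z)=\int e^{z\cdot y}p(y)dy$ vanishes on a hyperplane $a\cdot z=\zeta$. Since $M>0$ on $\mathbb R^n$, $\zeta$ is not real. As $p$ is real, $M$ also vanishes on $a\cdot z=\bar\zeta$.

The vanishing means that $\int e^{\zeta u}p(y+ua)du=0$ for all $y$. So we may put

$$p_1(y)=\int_0^\infty e^{\zeta u}p(y+ua)du=-\int_{-\infty}^0e^{\zeta u}p(y+ua)du.$$

Using the first form for $a\cdot y\ge0$ and the second otherwise, we see that $p_1$ is rapid. From $\partial_ap_1=-p-\zeta p_1$, its transform is $M(z)/(a\cdot z-\zeta)$. Repeat this with $\bar\zeta$ and normalize. We get a real rapid function $p_2$ with transform

$$M_2(z)=M(z)/h(a\cdot z),\qquad h(\lambda)=(1-\lambda/\zeta)(1-\lambda/\bar\zeta).$$

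Here $M_2>0$ on $\mathbb R^n$ and $M_2(0)=1$, but $p_2$ may change sign.

We make it positive by a convolution. Put

$$\beta(R)=\min_{\theta\in\mathbb R^n,\,|\theta|\le R}M_2(\theta)\Big/\int|y|^2e^{R|y|}|p_2(y)|dy.$$

Choose $r_k\ge(k+2)/\beta(k+2)$ with $r_{k+1}\ge2r_k$, for $k\ge1$. Define

$$U(x)=\sum_k\Big(\sqrt{r_k^2+|x|^2}-r_k\Big),\qquad b=b(x)=\sum_k(r_k^2+|x|^2)^{-1/2}.$$

Since $U(x)/|x|\to\infty$, the spherical density $g\propto e^{-U}$ is light-tailed. Convexity of $U$ and concavity of the square root give

$$0\le U(x-y)-U(x)+b\,x\cdot y\le b|y|^2/2 .$$

Therefore

$$\frac{(p_2*g)(x)}{g(x)}\ge M_2(bx)-\frac b2\int|y|^2e^{b|x||y|}|p_2(y)|dy. \tag{3.2}$$

If $r_k\le|x|<r_{k+1}$, then $b|x|\le k+2$, and so $b\le\beta(k+2)$. If $|x|<r_1$, then $b|x|\le2$ and $b\le\beta(3)$. In both cases the right side of (3.2) is positive. Thus $p_2*g$ is a light-tailed probability density.

Next, $h(\lambda)e^{\sigma^2\lambda^2/2}$ is the Laplace transform of

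$$\{h(u/\sigma^2)-\sigma^{-2}|\zeta|^{-2}\}\,\phi_\sigma(u),$$

where $\phi_\sigma$ is the $N(0,\sigma^2)$ density. Since $\min_{\mathbb R}h>0$, this is a probability density for large $\sigma$. Let $s$ have this density. It is detectable by Lemma 2. Comparing transforms gives (3.1), where $\eta$ has the law $g*N(0,\sigma^2I)$ and $\xi'$ has the law $p_2*g*N(0,\sigma^2\Pi_a)$.

If $\mathcal C$ contained a law outside $\mathcal N$, it would contain the law of $as$ by (3.1), and hence that of $a's$ for every unit $a'$. Either term of $as+a's'$ could then be regarded as the noise. □

By Lemma 1 and Theorem 1, $\mathcal N$ itself has all the properties required of $\mathcal C$. It is therefore the largest such class.

## 4 A Noisy ICA Estimator Based on Characteristic Functions

From now on $m\ge1$ is known. A *candidate* consists of an $n\times m$ matrix $A'$, whose unit columns are proportional to rational vectors, and finitely supported laws $\kappa'_1,\dots,\kappa'_m,\nu'$ with rational atoms and weights. Let $\Psi'$ be its characteristic function (2.2). Enumerate the candidates once and for all, and put $\epsilon_T=T^{-1/2}\log T$. The estimator is defined in three steps.

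1. Retain the candidates which fit the data:
$$\sup_{t\in\mathbb R^n,\,|t|\le1}|\Psi'(t)-\widehat\Psi(t)|\le\epsilon_T. \tag{4.1}$$
2. Find the largest $k\in\{1,\dots,T\}$ for which a retained candidate satisfies
$$\int e^{k|\xi|}d\nu'\le\log T,\qquad\sigma_k(\nu')\ge1/\log T. \tag{4.2}$$
3. Let $\widehat A$ be the matrix of the first such candidate. If there is none, return a fixed matrix.

No information about the true distributions enters this definition.

**Theorem 3** Let the noise be source-free and all sources detectable. Then almost surely, for every $\gamma>0$,

$$\operatorname{dist}(\widehat A,A)\le T^{-1/2+\gamma}\quad\text{for all large }T.$$

The fitted laws need not converge to the true ones. The proof shows instead that a wrong direction would provide polynomial approximations of some $c_j$ which are better than (2.5) allows.

### 4.1 Propagation of Small Errors

We write $u_T\prec w_T$ if, for every $\gamma>0$, $|u_T|\le T^\gamma w_T$ for all large $T$. The next lemma rests on extrapolation by Taylor polynomials, a method which Meister (2007) and Gassiat et al. (2022) used in deconvolution.

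**Lemma 3** Let $G_T$ be entire functions on $\mathbb C^p$ with $\sup_{|z|\le R}|G_T|\prec1$ for every $R$. Let $B$ be a real open ball, $d$ a fixed integer and $\eta_T\prec T^{-1/2}$. Suppose that

$$\Big|\int G_T\chi\Big|\le\eta_T\|\chi\|_{C^d}\quad\text{for all }\chi\in C_c^\infty(B).$$

Then $\sup_{|z|\le R}|G_T|\prec T^{-1/2}$ for every $R$.

**Proof** We may assume $B\subset\{|z|\le R\}$. Fix $\gamma>0$, and let $P$ be the Taylor polynomial of $G_T$ of degree $K=\lceil\gamma\log T\rceil$. Cauchy's estimates on the ball of radius $Re^{1/\gamma}$ give $\sup_{|z|\le R}|G_T-P|\prec T^{-1}$.

Fix a nonnegative $\omega\in C_c^\infty(B)$ which equals $1$ on a cube, and put $\|P\|^2=\int\omega|P|^2$. Expansion in Legendre polynomials on the cube gives

$$\sup_{|z|\le R}|P|+\|\omega\bar P\|_{C^d}\le C^K\|P\|,$$

with $C$ independent of $K$ and $\gamma$. Taking $\chi=\omega\bar P$, we obtain $\|P\|^2\prec T^{-1/2}C^K\|P\|$. Hence $\sup_{|z|\le R}|P|\prec T^{-1/2+2\gamma\log C}$. Since $\gamma$ is arbitrary, the lemma follows. □

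### 4.2 Accuracy of the Estimated Directions

**Proof of Theorem 3** We have $\mathrm E|x|^\alpha<\infty$ for some $\alpha\in(0,1]$. So $\Psi$ and $\widehat\Psi$ are $\alpha$-Hölder, with almost surely bounded constants. Apply Hoeffding's inequality on a grid of mesh $T^{-1/\alpha}$, and then the Borel–Cantelli lemma. Almost surely,

$$\sup_{|t|\le1}|\widehat\Psi-\Psi|\le\epsilon_T/2\quad\text{for all large }T. \tag{4.3}$$

Fix such a sample sequence. For each fixed $k$, the true parameter eventually satisfies (4.1) and (4.2) strictly. So does a sufficiently fine truncation and discretization of it. Hence the selected level $k_T$ tends to infinity.

Let primes denote the selected candidate, whose dependence on $T$ is suppressed. Choose $r\le1/2$ such that $|\Psi-1|\le1/4$ on $|t|\le2r$ and (2.5) holds for all sources. For large $T$, every factor of $\Psi$ and $\Psi'$ has modulus at least $1/2$ on this ball. There

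$$L:=\log\Phi'-\log\Phi=\sum_lc_l(a_l\cdot t)-\sum_lc'_l(a'_l\cdot t)+e_T(t),\qquad|e_T|\le4\epsilon_T,$$

where $e_T=\log\Psi'-\log\Psi$.

Fix $j$, and write $a=a_j$, $c=c_j$. Apply (2.3) to the $d=2m-1$ directions $a_l$ $(l\ne j)$ and $a'_1,\dots,a'_m$. Then

$$\delta=\prod_{l\ne j}\rho(a,a_l)\prod_{l=1}^m\rho(a,a'_l).$$

We shall prove $\delta\prec T^{-1/2}$. Values of $T$ with $\delta=0$ can be ignored. For the others,

$$\mathcal DL=\delta\,c^{(d)}(a\cdot t)+\mathcal De_T \tag{4.4}$$

in the sense of distributions.

*Step 1. Reduction to polynomial approximation.* Fix a smooth function $\omega$ on $a^\perp$ with integral $1$ and compact support in $|w|<r$. Put

$$f(\lambda)=\int\mathcal DL(\lambda a+w)\,\omega(w)dw,\qquad -r\le\lambda\le r.$$

Test (4.4) against $\chi(\lambda)\omega(w)$ with $\chi\in C_c^\infty(-r,r)$. Since $\|\chi^{(l)}\|_1\le\|\chi^{(d)}\|_1$ for $l\le d$,

$$\Big|\int f\chi-(-1)^d\delta\int c\,\chi^{(d)}\Big|\le C\epsilon_T\|\chi^{(d)}\|_1.$$

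Let $P$ be a polynomial such that $P^{(d)}$ is a best approximation of $f$ of degree at most $K$. Then

$$\Big|\int(\delta c-P)\chi^{(d)}\Big|\le\{\mathcal E_K(f;r)+C\epsilon_T\}\|\chi^{(d)}\|_1.$$

By the Hahn–Banach theorem, $\delta c-P$ has the same $d$-th derivative as some function bounded by the expression in braces. The two differ by a polynomial of degree less than $d$. Thus, for every $K$,

$$\delta\,\mathcal E_{K+d}(c;r)\le\mathcal E_K(f;r)+C\epsilon_T. \tag{4.5}$$

*Step 2. The function $\mathcal DL$ is nearly constant on hyperplanes.* We have $\mathcal DL=N/D$, where $D=(\Phi\Phi')^d$. The numerator $N$ is a polynomial, of fixed degree and with bounded coefficients, in the derivatives of $\Phi$ and $\Phi'$ up to order $d$. By (4.2) and $k_T\to\infty$, the functions $N$, $D$ and their derivatives of any fixed order are $\prec1$ uniformly on compact sets.

Let $V=\{w\in\mathbb C^n:a\cdot w=0\}$. On $\mathbb C^n\times V$ define the entire function

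$$W(z,w)=N(z+w)D(z)-N(z)D(z+w).$$

For real $t,w$ with $|t|^2+|w|^2<r^2$, the term $c^{(d)}$ in (4.4) cancels:

$$W(t,w)=D(t)D(t+w)\,\mathcal D_t\{e_T(t+w)-e_T(t)\}.$$

Integration by parts shows that $W$ satisfies the hypotheses of Lemma 3. Hence

$$W\prec T^{-1/2}\quad\text{uniformly on every compact set.} \tag{4.6}$$

*Step 3. Removal of the poles.* Fix $R\ge2$. For $|\lambda|\le R$ and $w\in V$, put $D_\lambda(w)=D(\lambda a+w)$ and $N_\lambda(w)=N(\lambda a+w)$. Let $\langle F,G\rangle$ be the mean of $F\bar G$ over the unit ball of $V$, and $\|\cdot\|$ the associated norm. All estimates below are uniform in $|\lambda|\le R$ and $|w|\le1$.

We first bound $\|D_\lambda\|$ from below. For large $T$, (4.2) shows that the subharmonic function

$$w\mapsto\log\{|\Phi'(\lambda a+w)|/\log T\}$$

is nonpositive for $|w|\le3$. It is at least $-2\log\log T$ at some $w_0$ with $|w_0|\le1$. The ball of radius $2$ around $w_0$ contains the unit ball and has $4^{n-1}$ times its volume. So the mean of this function over the unit ball is at least $-2\cdot4^{n-1}\log\log T$. The same holds for $\Phi$, because $\nu\in\mathcal N$. Jensen's inequality gives

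$$\|D_\lambda\|\ge(\log T)^{-C}. \tag{4.7}$$

As in the $\bar\partial$ approach to the corona theorem, we form a smooth quotient and then correct it. Let

$$g(\lambda)=\langle N_\lambda,D_\lambda\rangle/\|D_\lambda\|^2,$$

so that $g\prec1$. The difference $N_\lambda(w)-g(\lambda)D_\lambda(w)$ is the mean, over $w_1$ in the unit ball of $V$, of

$$W(\lambda a+w_1,w-w_1)\,\overline{D_\lambda(w_1)}\big/\|D_\lambda\|^2.$$

By (4.6) and (4.7),

$$N_\lambda(w)-g(\lambda)D_\lambda(w)\prec T^{-1/2}. \tag{4.8}$$

Since $N_\lambda$ and $D_\lambda$ are holomorphic in $\lambda$, differentiation gives

$$\frac{\partial g}{\partial\bar\lambda}=\frac{\langle N_\lambda-gD_\lambda,\ \partial_\lambda D_\lambda\rangle}{\|D_\lambda\|^2}\prec T^{-1/2}.$$

By the Cauchy–Pompeiu formula, the holomorphic function

$$g_1(\lambda)=\frac1{2\pi i}\oint_{|\mu|=R}\frac{g(\mu)}{\mu-\lambda}d\mu$$

therefore satisfies $g-g_1\prec T^{-1/2}$ in $|\lambda|<R$.

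On the real ball $|t|\le2r$ we have $|D|\ge4^{-d}$. So (4.8) gives $f-g_1\prec T^{-1/2}$ on $[-r,r]$. The $l$-th Taylor coefficient of $g_1$ is at most $R^{-l}\sup|g|$. Consequently

$$\mathcal E_K(f;r)\prec T^{-1/2}\quad\text{for }K=\lceil\log T/\log R\rceil. \tag{4.9}$$

*Step 4. Conclusion.* By (2.5), there is a constant $B>0$, independent of $R$, such that $\mathcal E_K(c;r)\ge e^{-BK}$ for large $K$. From (4.5) and (4.9),

$$\delta\prec T^{-1/2+B/\log R}.$$

Since $R$ is arbitrary, $\prod_l\rho(a_j,a'_l)\prec T^{-1/2}$ for every $j$.

In particular, the distance from each $a_j$ to its nearest column of $A'$ tends to zero. These nearest columns are eventually distinct, because the $a_j$ are not parallel. They thus define a permutation, and the other $m-1$ factors of each product stay bounded away from zero. Hence $\operatorname{dist}(A',A)\prec T^{-1/2}$. □

**Remark** For sources whose characteristic functions are meromorphic in $\mathbb C$, detectability is exactly the right condition. If each of these functions has a zero or a pole, Theorem 3 applies. If one has neither, the corresponding column is not identifiable under noise in $\mathcal N$, by the remark after Theorem 1.

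### 4.3 Sources with Power Tails

For heavy-tailed sources the noise need not be source-free.

**Theorem 4** Suppose that every source has a finite moment of some positive order, and that $\mathrm P(|s_j|>y)\ge y^{-\beta}$ for some $\beta>0$ and all large $y$. Let $\nu$ be any law with $\int e^{\alpha|\xi|}d\nu<\infty$ for some $\alpha>0$. Let $\widehat A$ come from the first candidate which satisfies (4.1) and $\int e^{|\xi|/\log T}d\nu'\le2$. Then almost surely

$$\operatorname{dist}(\widehat A,A)=O\big(T^{-1/2}(\log T)^{6\beta+4}\big).$$

**Proof** As before, (4.3) holds, such a candidate eventually exists, and Step 1 gives (4.5).

For $|\operatorname{Im}z|\le1/(2\log T)$, the derivatives of order $l$ of $\Phi$ and $\Phi'$ are $O((\log T)^l)$. So both functions have modulus at least $1/4$ within distance $1/(C\log T)$ of the real ball $|t|\le2r$. Hence $f$ is holomorphic and $O((\log T)^d)$ within this distance of $[-r,r]$. By (F3), $\mathcal E_K(f;r)=O(1/T)$ for $K=\lceil(\log T)^3\rceil$.

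Taking $J=K$ in (2.6) gives $\mathcal E_K(c;r)\ge K^{-2\beta-1}/C$ for small $r$ and large $K$. Thus (4.5) yields $\delta=O(T^{-1/2}(\log T)^{6\beta+4})$. We conclude as in Step 4. □

## 5 Estimating Functions and the Limits of Accuracy

An estimating function must have mean zero for every value of the nuisance parameter, which now includes the noise law. We show that such functions exist for some sources and not for others.

### 5.1 An Algorithm Based on Estimating Functions

Let $x$ be light-tailed and $\psi_j(\zeta)=0$. By (2.2), the functions

$$\exp\{i(\zeta a_j+\Pi_{a_j}v)\cdot x\},\qquad v\in\mathbb R^n, \tag{5.1}$$

have mean zero whatever the noise and the other sources are. Separating convolution factors by their zero sets goes back to Lane and Bates (1987) in image restoration.

The following algorithm uses (5.1) to distinguish zeros of the sources from zeros of the noise. Fix $u\in\mathbb R^n$ and $\lambda_*\in\mathbb C$, and put $\tau=1/\log T$.

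1. List the zeros $\hat\lambda$ of $\lambda\mapsto\widehat\Psi(\lambda u)$ by increasing distance from $\lambda_*$.
2. For each zero in turn, compute
$$\hat b=\frac1{2\pi i}\oint_{|\lambda-\hat\lambda|=\tau}\frac{\nabla\widehat\Psi(\lambda u)}{\widehat\Psi(\lambda u)}d\lambda,\qquad\hat a=\frac{\operatorname{Re}\hat b}{|\operatorname{Re}\hat b|}.$$
3. Keep $\hat a$ if $|\widehat\Psi(\hat\lambda u+\Pi_{\hat a}v)|\le\tau$ for all real $|v|\le1$, and if its $\rho$-distance from every vector already kept exceeds $\tau$. Stop when $m$ vectors have been kept.

If a step is undefined, or if $T$ zeros do not suffice, return a fixed matrix.

**Theorem 5** Let the noise be source-free. Let every source be light-tailed, with a characteristic function which has a complex zero. Then for almost every $(u,\lambda_*)$, and after a fixed change of order and signs, $\sqrt T(\widehat A-A)$ converges in law to a centered Gaussian matrix.

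**Proof** Let $\psi_j(\zeta)=0$, and let $H_j$ be the product of the other factors in (2.2). The function $H_j$ does not vanish identically on $a_j\cdot z=\zeta$. Hence $H_j(\zeta u/(a_j\cdot u))\ne0$ for almost every real $u$. Choose $u$ so that $a_j\cdot u\ne0$ and this holds for all the countably many pairs $(j,\zeta)$. Choose $\lambda_*$ so that distinct zeros of $\Psi(\lambda u)$ have distinct distances from it.

On compact subsets of $\mathbb C^n$, $\widehat\Psi-\Psi$ and its gradient are $O_P(T^{-1/2})$. This follows from the expected squared $L^2$ norm on a larger ball and Cauchy's estimates. By Rouché's theorem, a zero $\lambda_0$ of $\Psi(\lambda u)$ of multiplicity $q$ has $q$ empirical zeros within $O_P(T^{-1/(2q)})$. With probability tending to one, a fixed bounded set contains no empirical zeros other than those arising in this way.

For the zeros near $\lambda_0$, we may therefore replace the contour in step 2 by a small fixed circle $\Gamma$ around $\lambda_0$. Let $b$ be the corresponding integral for $\Psi$. Then

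$$\hat b-b=\frac1{2\pi i}\oint_\Gamma\nabla\Big(\frac{\widehat\Psi-\Psi}{\Psi}\Big)(\lambda u)\,d\lambda+O_P(T^{-1}). \tag{5.2}$$

Since $u\cdot b=q$, the vector $\hat a$ converges to $a_0=\operatorname{Re}b/|\operatorname{Re}b|$.

If $\psi_j(\lambda_0a_j\cdot u)=0$, then $b=q\,a_j/(a_j\cdot u)$ by the choice of $u$. The supremum tested in step 3 is then $O_P(T^{-1/(2q)})$, and the first test is passed.

If no source factor vanishes at $\lambda_0u$, then no factor of $\Psi$ vanishes identically on the hyperplane through $\lambda_0u$ with normal $a_0$. The supremum then has a positive limit, and the test fails.

Thus, with probability tending to one, the algorithm keeps exactly one vector for each source, namely the one from the zero of that source nearest to $\lambda_*$. The leading term in (5.2) is an average of independent, centered, square integrable vectors. The central limit theorem and the delta method finish the proof. □

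### 5.2 Lower Bounds

Let $\phi$ be the standard Gaussian density on $\mathbb R^n$, and fix $\varepsilon\in(0,1/2]$. Let $\mathcal H$ be the set of continuous $h$ which vanish at infinity and satisfy

$$\|h\|_\infty<\varepsilon,\qquad\int h\phi=0,\qquad(1+h)\phi\in\mathcal N.$$

Let $\Theta$ be the set of pairs $\theta=(A,h)$ with $A$ as in (2.1) and $h\in\mathcal H$. The noise density is $(1+h)\phi$. For non-Gaussian sources this submodel is identifiable by Theorem 1.

**Theorem 6** Let $n\ge2$ and $m\ge1$, and let the common law of the sources be known.

1. For Laplace sources, no estimator satisfies $\operatorname{dist}(\widehat A,A)=O_P(T^{-1/2})$ at every $\theta\in\Theta$.
2. For Poisson sources of mean one and any $\beta>0$, no estimator satisfies $\operatorname{dist}(\widehat A,A)=O_P(T^{-\beta})$ at every $\theta\in\Theta$.

**Proof** We give $\mathcal H$ the uniform norm. By (2.4) it is a $G_\delta$ subset of a Banach space, so $\Theta$ is a Baire space. By Lemma 1, compactly supported $h$ automatically give source-free laws. The set $\mathcal H_c$ of smooth compactly supported members is therefore dense in $\mathcal H$.

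Suppose that an estimator has the rate $r_T$ everywhere. The sets

$$F_C=\{\theta:\ \mathrm P_\theta(\operatorname{dist}(\widehat A,A)>Cr_T)\le1/4\ \text{ for all }T\ge C\},\qquad C=1,2,\dots,$$

cover $\Theta$. They are closed, since the law of $x$ is continuous in $\theta$ in total variation. So some $F_C$ contains a neighborhood of a point $\theta=(A,h)$ with $h\in\mathcal H_c$.

It suffices to find $\theta_T\to\theta$ such that, for large $T$, $\operatorname{dist}(A_T,A)>2Cr_T$ and the two laws of the whole sample are within $1/4$ in total variation. Indeed, two disjoint events would then have probability at least $3/4$ under the respective laws, which is impossible.

Put $q=(1+h)\phi$, and fix a unit vector $v\perp a_1$. Obtain $A_\tau$ from $A$ by replacing $a_1$ with $a_{1,\tau}=a_1\cos\tau+v\sin\tau$. For small $\tau>0$ we have $\operatorname{dist}(A_\tau,A)=\sin\tau$.

*Laplace sources.* Let $\psi_j(\lambda)=1/(1+\sigma^2\lambda^2)$. Let $\mathcal G$ be the set of $g\in C_c^\infty(\mathbb R^n)$ with $\int gq=0$. We claim that the functions $\mathrm E[g(\xi)|x]$, $g\in\mathcal G$, are dense among the centered functions in $L^2(\mathrm P_\theta)$.

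Let a centered $f$ be orthogonal to all of them. Then $F(w)=\mathrm Ef(As+w)$ is constant almost everywhere, and the constant is zero. For $\chi\in C_c^\infty$ put $\chi_1=\prod_j(1-\sigma^2\partial_{a_j}^2)\chi$. Taking Fourier transforms shows that $\mathrm E\chi_1(y-As)=\chi(y)$. Since $|\chi_1|$ is bounded by a multiple of $q$, Fubini's theorem gives

$$\int f\chi=\int F\chi_1=0.$$

Hence $f=0$, which proves the claim.

Consider the path with matrix $A_\tau$ and noise density $q_\tau=(1+\tau g)q$. It lies in $\Theta$ for small $\tau$. The pair $(s,y)$ with $y=x-As$ has the density $\kappa(s)q_\tau(y-(A_\tau-A)s)$, where $\kappa$ is the joint density of the sources. Its square root is continuously differentiable in $\tau$, and its Fisher information is finite and continuous. It is thus differentiable in quadratic mean (van der Vaart, 1998, Lemma 7.6).

This property passes to the statistic $x=As+y$, whose score is the conditional expectation of the original score (Bickel et al., 1993, Proposition A.5.5). At $\tau=0$ the score of $x$ is

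$$S_g=\mathrm E[g(\xi)|x]-\mathrm E[s_1\,v\cdot\nabla\log q(\xi)\,|\,x].$$

By the claim, $\|S_g\|_2$ can be made arbitrarily small. Take $\tau=4C/\sqrt T$, and let $p_\tau$ be the density of $x$. The total variation distance between the samples is at most

$$\Big\{T\int(\sqrt{p_\tau}-\sqrt{p_0})^2\Big\}^{1/2}\longrightarrow2C\|S_g\|_2.$$

The limit is less than $1/4$ for a suitable $g$.

*Poisson sources.* Let $\Delta$ be the unit mass at $a_1$ minus the unit mass at $a_{1,\tau}$. The law of $a_1s_1$ is the law of $a_{1,\tau}s_1$ convolved with $\sum_{l\ge0}\Delta^{*l}/l!$. So $A_\tau$, together with the signed noise density $\sum_{l\ge0}\Delta^{*l}*q/l!$, reproduces the law of $x$ exactly.

Fix an integer $K>\max(1,2/\beta)$. The terms with $l\ge K$ have total $L^1$ norm $O(\tau^K)$, since $q$ has integrable derivatives of all orders. The sum $q_1$ of the terms with $1\le l<K$ satisfies

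$$\int q_1=0,\qquad|q_1(w)|\le C_1\tau e^{K|w|}\phi(w).$$

Cut $q_1$ off smoothly between the radii $R=(\log(1/\tau))^{2/3}$ and $R+1$. This changes it by $O(\tau^K)$ in $L^1$. Restore the zero integral by adding an $O(\tau^K)$ multiple of a fixed density in $C_c^\infty$.

The resulting $q_2$ is smooth and compactly supported, and $\|q_2/\phi\|_\infty\to0$. Hence $(A_\tau,h+q_2/\phi)$ lies in $\Theta$ for small $\tau$ and tends to $\theta$. Its law for one observation is within $O(\tau^K)$ of $\mathrm P_\theta$ in total variation. With $\tau=T^{-\beta/2}$ we have $T\tau^K\to0$ and $T^\beta\sin\tau\to\infty$, as required. □

**Remark** The density claim shows that for Laplace sources a square integrable function which is unbiased for all these noises is zero almost everywhere. There is no estimating function, and the semiparametric information for $A$ is zero. Nevertheless Theorem 3 gives the rate $T^{-1/2+o(1)}$.

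## 6 Discussion

We have replaced the Gaussian assumption of Kawanabe and Murata (2000) by the assumption that the noise is source-free. This class is the largest one in the sense of Theorem 2. Within it, the attainable accuracy depends on the sources. It is $T^{-1/2}$ for uniform sources, $T^{-1/2+o(1)}$ but not $T^{-1/2}$ for Laplace sources, and no power of $T$ for Poisson sources. All three have nonzero fourth cumulant, so this distinction does not appear in cumulant methods for Gaussian noise.

For general detectable sources, one exponential moment of the noise would not suffice. Let $g\propto e^{-\gamma|y|}$ be a density on $\mathbb R^n$. Let $s$ take the values $1$ and $0$ with odds $e^{-\gamma}$ to $1$. For every unit vector $a$, the alternating series

$$q_a(y)=(1+e^{-\gamma})\sum_{k\ge0}(-e^{-\gamma})^kg(y-ka)$$

has terms of non-increasing modulus. It is therefore a probability density bounded by $2g$. If $\xi$ has this density, then $as+\xi$ has the density $g$, whatever $a$ is. The characteristic function of $\xi$ has no zeros in $|\operatorname{Im}z|<\gamma$, since that of $g$ has none.

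Several questions remain open. Our rates are pointwise and asymptotic, for fixed $n$ and known $m$. The estimator of section 4 is defined by an exhaustive search, and we have an explicit algorithm only under the assumptions of Theorem 5. Finally, detectability has been shown to be necessary only for sources with meromorphic characteristic functions.
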